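# Sharp Average-Case Rates for Estimating Bounded Parameterizations of Linear-Gaussian Systems with Vector-Valued Observations

Claude

*Autonomous unpublished manuscript*

## Abstract

The predictive linear-Gaussian model (PLG) represents an $n$-dimensional linear dynamical system with $m$ outputs by $n$ predictions. Its consistent estimation algorithm must be told which predictions to use. We determine how well parameters can be estimated without this information. The system is drawn from a compactly supported prior on minimal systems whose density is bounded below near an explicit family. The target is any bounded parameterization by models, linear or not, with a $d$-dimensional state and continuous state and forecast maps. For $n\le d<mn$, we show that every estimator using $K$ trajectories of fixed length, with actions of bounded second moment, makes an error of constant size with probability $\Omega(K^{-(d-n+1)/2})$. In this range the optimal mean squared error has order $K^{-1/2}$ for $d=n$, $K^{-1}\log K$ for $d=n+1$, and $K^{-1}$ for $d\ge n+2$. A compressed version of the PLG attains all of these rates. At $d=mn$, its probability of a constant error becomes exponentially small.

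## 1 Introduction

The parameters of a linear dynamical system (LDS) are determined by data only up to a change of latent coordinates. Predictive linear-Gaussian models (Rudary, Singh, & Wingate 2005) remove this freedom by using future observations as coordinates. Rudary & Singh (2008) extended them to $m$-dimensional observations. They noted that the next $n$ observations form a sufficient state with $mn$ elements, and showed that a suitable $n$ of these elements, arranged in a "skyline," are enough. They also gave a consistent estimation algorithm, CE. However, the skyline depends on the system, and CE takes it as input.

Here we ask how well parameters can be estimated when no skyline is supplied. We allow any bounded parameterization, any estimator, and any state dimension $d\ge n$. Multivariable systems are known to have no continuous canonical form (Hazewinkel 1977), but the discontinuities can be confined to a null set. That theorem therefore does not say what is lost on a random system, or whether a slightly larger state would help.

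We answer both questions. For the priors and parameterizations defined in Section 2.2, the best possible rates from $K$ trajectories of length $2n+1$ are as follows. The first three rows assume $d<mn$, and in them our upper and lower bounds match.

| State dimension | Probability of exceeding a small fixed error | Mean squared error |
|---|---|---|
| $d=n$ | $K^{-1/2}$ | $K^{-1/2}$ |
| $d=n+1$ | $K^{-1}$ | $K^{-1}\log K$ |
| $d\ge n+2$ | $K^{-(d-n+1)/2}$ | $K^{-1}$ |
| $d\ge mn$ | $O(e^{-cK})$ | $O(K^{-1})$ |

Thus, when $mn\ge n+2$, the usual $1/K$ rate takes exactly two more state dimensions than representing the system does. Exponential reliability takes all $mn$ dimensions that the skyline was designed to avoid. We also find the optimal rate for every moment of the error of order $p\ge2$.

## 2 Parameterizations of an LDS

We first fix notation. An LDS with actions $u_t\in\mathbb R^l$ and observations $Y_t\in\mathbb R^m$ has a latent state $X_t\in\mathbb R^n$ with

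$$X_1\sim\mathcal N(x_1,P_1),\qquad X_{t+1}=AX_t+Bu_t+\omega_{t+1},\qquad Y_t=HX_t+\nu_t .$$

The noises $\omega_t\sim\mathcal N(0,Q)$ and $\nu_t\sim\mathcal N(0,R)$ are independent of each other and of $X_1$, and $P_1,Q,R$ are positive definite. We regard $S=(A,B,H,x_1,P_1,Q,R)$ as a point of a Euclidean space, with the last three matrices symmetric. Let $Z_t\in\mathbb R^{mn}$ stack $Y_{t+1},\dots,Y_{t+n}$, and let $O$ stack $H,HA,\dots,HA^{n-1}$. We call $S$ *minimal* if $O$ has rank $n$ and the pair $(A,[x_1\;\,B\;\,AP_1H^\top])$ is reachable.

### 2.1 The One-Dimensional Case

An informal example shows where the rates come from. Take $n=1$, $l=0$ and $x_1=0$, and suppose that the only unknown is a unit vector $H\in\mathbb R^m$. The vectors $H$ and $-H$ describe the same process, with the sign of the latent state reversed.

If $m=2$, a one-dimensional model must choose a sign for each line through the origin. As the line turns through a half circle, the choice must jump. A system within $\delta=K^{-1/2}$ of the jump cannot be placed reliably on either side of it. A fraction $\delta$ of systems therefore suffers a constant error.

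If $m=3$, a two-dimensional model can store the latent state along the direction $WH/\|WH\|$, where $W$ is a fixed $2\times3$ matrix. This direction is undefined at one point of the projective plane. At distance $\rho$ from that point, it is estimated with error about $\delta/\rho$. The mean squared error is then about $\int_\delta^1(\delta/\rho)^2\rho\,d\rho=\delta^2\log(1/\delta)$.

We will show that no choice of bounded model or estimator avoids these losses.

### 2.2 The General Case

**Priors** A *prior* will mean a probability measure $\pi$ whose support $\mathcal S$ is a compact set of minimal systems. A prior confined to a small neighborhood of one system reveals a suitable skyline, so a lower bound needs some spread. Let $\mathcal H$ be the set of systems in which every column of $H$ is a unit vector and

$$A=\tfrac1{2n}\operatorname{diag}(1,\dots,n),\quad B=0,\quad x_1=0,\quad P_1=I,\quad Q=I-A^2,\quad R=I .$$

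These systems are minimal, because $A$ has distinct nonzero eigenvalues and $H$ has no zero column. All nearby systems are therefore minimal too.

**Definition 1.** *A prior is* rich *if it dominates a positive multiple of Lebesgue measure on a neighborhood of $\mathcal H$.*

For example, any positive continuous density gives a rich prior when conditioned on a large enough compact set of minimal systems.

**Models** We require only that a model pass the first $n$ observations through a $d$-dimensional state and correctly forecast the next $n$.

**Definition 2.** *A* bounded parameterization of dimension $d$ *consists of a compact set $\Theta\subset\mathbb R^k$ for some $k$, a continuous state map $\phi:\Theta\times\mathbb R^{mn}\to\mathbb R^d$, a continuous forecast map $\psi:\Theta\times\mathbb R^d\to\mathbb R^{mn}$, and a measurable map $\theta:\mathcal S\to\Theta$ such that $\theta(S)$ fits $S$. Here $\vartheta\in\Theta$* fits *$S$ if, with all actions zero,*

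$$\psi(\vartheta,\phi(\vartheta,y))=\mathrm E_S[Z_n\mid Z_0=y]\qquad\text{for all }y. \tag{1}$$

The map $\theta$ may be discontinuous, and the number $k$ of parameters is unrestricted.

The definition covers every measurable rule that assigns to each system an equivalent $d$-dimensional LDS, PLG, or variance-adjusted PLG with uniformly bounded parameters. The skyline may vary with the system. To see this, let $\Theta$ be the closure of the set of assigned parameters, and let $\phi$ be the filter's mean after $n$ steps. The filter inverts only the predictive variances of the observations. These dominate $R$, so they remain invertible on the closure and $\phi$ is continuous. The definition also covers nonlinear recurrent models that satisfy (1).

**Data** A system $S$ is drawn from $\pi$, and the learner sees $K$ trajectories of length $N$. Its policy may be random and may depend on all earlier data, provided that $\mathrm E_S\|u_t\|^2\le\bar u$ at every step and for every $S\in\mathcal S$. It then outputs $\widehat\theta\in\mathbb R^k$. Probabilities and expectations without a subscript are over both $S$ and the data.

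### 2.3 Lower Bound

For $p\ge2$ and an integer $r\ge1$, put

$$\varrho_{p,r}(T)=\begin{cases}T^{-r/2}&p>r,\\ T^{-p/2}\log T&p=r,\\ T^{-p/2}&p<r.\end{cases}$$

**Theorem 1.** *Let $n\le d<mn$ and $r=d-n+1$. Fix a rich prior, a bounded parameterization of dimension $d$, an action bound $\bar u$, and $p\ge2$. There are $\varepsilon,c>0$ such that, for all $K$ and $N$, every policy and estimator satisfy*

$$\Pr\big(\|\widehat\theta-\theta(S)\|>\varepsilon\big)\ge c\,(KN)^{-r/2},\qquad \mathrm E\|\widehat\theta-\theta(S)\|^p\ge c\,\varrho_{p,r}(KN).$$

The bounds depend only on the total number of observations. They apply to CE combined with any method of selecting a skyline, and also to methods that use one long trajectory.

The proof is in Appendix A. We compress a system of dimension $d+1$ onto an $r$-parameter family of $n$-dimensional subspaces. A Borsuk–Ulam argument shows that no continuous choice of $d$-dimensional models comes close to fitting the whole family. Yet the expected output of any estimator is continuous, and its gradient is controlled by the estimator's error. The estimator must therefore pay for a singularity. When $p=r$, it pays at each of logarithmically many length scales. Perturbing the larger system then transfers the bound to the prior.

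## 3 Optimal Estimation of Parameters

To attain the lower bound, we replace the skyline by $d$ linear combinations of the elements of $Z_t$.

### 3.1 The Compressed PLG

A *compressed PLG* has parameters $(G,L,J,\mu_0,F_0,\Psi_0,\Delta)$ and a state $\mu_t\in\mathbb R^d$. Starting from $\Sigma_0=0$, it computes

$$\begin{aligned}
\Psi_t&=J\Sigma_tJ^\top+\Psi_0,\qquad F_t=G\Sigma_tJ^\top+F_0,\\
\mu_{t+1}&=G\mu_t+Lu_{t+1}+F_t\Psi_t^{-1}(y_{t+1}-J\mu_t),\\
\Sigma_{t+1}&=G\Sigma_tG^\top+\Delta-F_t\Psi_t^{-1}F_t^\top .
\end{aligned}\tag{2}$$

Given the history through time $t$, it predicts $Y_{t+1}\sim\mathcal N(J\mu_t,\Psi_t)$.

These are the updates of the variance-adjusted PLG, with the constant terms collected into free parameters and no skyline constraint on $G$. The matrix $\Sigma_t$ records the change in variance since time 0, so it need not be positive semidefinite.

### 3.2 The Algorithm

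The algorithm is given $n$ and a bound on the norm of the target parameters. It collects trajectories of length $N=2n+1$, using independent $\mathcal N(0,I)$ actions. We first express the target in terms of the vector $\gamma$ of first and second moments of such a trajectory.

**Predictive Subspace** For $t=0,\dots,n$, let

$$D_t=\big[\,\mathrm E_SZ_t\;\;\;\mathrm{Cov}_S(Z_{t+1},u_1)\;\;\;\mathrm{Cov}_S(Z_{t+1},Y_1)\,\big]=OA^t[x_1\;\,B\;\,AP_1H^\top].$$

Put $D=[D_0\cdots D_{n-1}]$ and $D'=[D_1\cdots D_n]$. By minimality, $D$ has rank $n$ and the same column space as $O$. Let $\Pi$ be the orthogonal projector onto that space.

**Compression** Fix a $d\times mn$ matrix $W$ of operator norm at most 1. Let $V$ be obtained from $W\Pi$ by replacing its nonzero singular values with 1. If $W\Pi$ has rank $n$, then $V^\top V=\Pi$. Otherwise we take for $V$ any measurable choice of a $d\times mn$ matrix with $V^\top V=\Pi$. This normalization keeps the parameters bounded.

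**Parameters** Let $J_0$ be the first $m$ rows of the $mn\times mn$ identity, and let $\dagger$ denote the pseudo-inverse. The target $\theta_W(S)$ is given by

$$\begin{gathered}
G=VD'(\Pi D)^\dagger V^\top,\qquad J=J_0V^\top,\qquad [\mu_0\;\,L\;\,F_0]=VD_0,\\
\Psi_0=\mathrm{Var}_SY_1,\qquad \Delta=V(\mathrm{Var}_SZ_1-\mathrm{Var}_SZ_0)V^\top-LL^\top .
\end{gathered}\tag{3}$$

The estimator evaluates the same formulas at the sample moments $\widehat\gamma$. In place of $\Pi$ it uses the projector $\widehat\Pi$ onto the top $n$ left singular vectors of $\widehat D$. It then projects the result onto a fixed ball containing all the targets.

**Theorem 2.** *Fix any prior, $d\ge n$, $p\ge2$ and $\varepsilon>0$, and let $r=d-n+1$. For every $W$ as above, $\theta_W(S)$ is a compressed PLG equivalent to $S$, and $\theta_W$ defines a bounded parameterization of dimension $d$. For almost every $W$ in the Frobenius unit ball, there is a constant $C$ such that, for all $K\ge2$,*

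$$\Pr\big(\|\widehat\theta-\theta_W(S)\|>\varepsilon\big)\le CK^{-r/2},\qquad \mathrm E\|\widehat\theta-\theta_W(S)\|^p\le C\varrho_{p,r}(K).$$

*If $d\ge mn$ and $W$ has orthonormal columns, these two quantities are at most $Ce^{-cK}$ and $CK^{-p/2}$ for some $c,C>0$.*

The proof is in Appendix B. The matrix $W$ can be drawn at random once, without knowledge of the prior, and used for all sample sizes.

## 4 Related Work

Three lines of research bear on these results: canonical forms, finite-sample identification, and topological obstructions.

Hazewinkel (1977) proved that minimal systems with at least two inputs and two outputs have no continuous canonical form. This is the closest earlier result. Delchamps (1985) studied what the topology of the space of systems implies for the critical points of identification criteria. The standard remedy is to use overlapping charts and choose one from the data (Hannan & Deistler 1988), which is adequate for asymptotics at a fixed system. Theorem 1 quantifies the average cost of any bounded scheme of this kind, including schemes with larger or nonlinear states. Bryutkin et al. (2025) use canonical forms for Bayesian identification, mainly with one input and one output.

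Finite-sample analyses such as those of Oymak & Ozay (2019) and Bakshi et al. (2023) recover parameters up to a change of basis that may depend on the data. Our lower bounds do not conflict with these results, and they do not limit the accuracy of forecasts. They concern convergence to a specified parameter vector, which is the guarantee CE provides. Our estimator combines the factorization of Ho & Kalman (1966) with random compression of predictive state, as in Hamilton, Fard, & Pineau (2014). Our contribution there is the matching analysis.

Ellis (2013) uses topology to bound the dimension and measure of the set on which a statistical procedure is singular, and discusses the chance of falling near it. The idea that the size of this set controls how often instability occurs is found in his work. Dym, Lawrence, & Siegel (2024) prove obstructions to continuous canonicalization in equivariant learning. Our Lemma 1 is an instance of the parameterized Borsuk–Ulam principle (Dold 1988). The logarithm in Theorem 1 is the energy of a Ginzburg–Landau vortex, and our argument across scales is a simple relative of those of Sandier (1998) and Jerrard (1999). We know of no earlier work that derives the optimal average risk of system identification, as a function of state dimension, from these obstructions.

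## 5 Conclusion

We have determined how accurately a bounded parameterization of a random LDS can be estimated when no skyline is supplied. Under a rich prior, each added dimension below $mn$ improves the optimal probability of a constant error by a factor of order $K^{-1/2}$. When $mn\ge n+2$, the smallest dimension that allows mean squared error $O(1/K)$ is $n+2$.

Our constants depend on the dimensions, the prior, and the parameterization, and we have not tracked this dependence. Theorem 1 also does not cover parameters that become unbounded near a null set, as can happen when one skyline is used for almost every system. Both questions are left for future work.

## Appendix A: Proof of Theorem 1

Put $T=KN$. The constants $c,C>0$ may change from line to line. They do not depend on $K$, $N$, the policy, the estimator, or the system $M$ introduced below.

### A.1 Families of Compressed Systems

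Since $r\le n(m-1)$, we can write $r=r_1+\dots+r_n$ with $0\le r_i\le m-1$. Let $\mathcal A=\prod_i\mathbb S^{r_i}$ be the corresponding product of unit spheres. Sign vectors $s\in\{\pm1\}^n$ act freely on $\mathcal A$ by $sa=(s_1a_1,\dots,s_na_n)$. The quotient $\mathcal P=\prod_i\mathbb{RP}^{r_i}$ is a connected closed Riemannian manifold of dimension $r$.

For $a\in\mathcal A$, let $U=U(a)$ be the $(d+1)\times n$ block-diagonal matrix with blocks $a_1,\dots,a_n$. Its columns are orthonormal. A $(d+1)$-dimensional system $M=(\mathbf A,\mathbf B,\mathbf H,\mathbf x,\mathbf P,\mathbf Q,R)$ has the compression

$$S_M(a)=(U^\top\mathbf AU,\;U^\top\mathbf B,\;\mathbf HU,\;U^\top\mathbf x,\;U^\top\mathbf PU,\;U^\top\mathbf QU,\;R).$$

Replacing $a$ by $sa$ only changes the signs of latent coordinates. Hence the law of the data and the set of fitting parameters depend only on the class $\xi=[a]\in\mathcal P$. We write $\Pr_\xi$ for this law and say that $\vartheta$ fits $\xi$.

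Define $M_0$ as follows. The $i$th diagonal block of $\mathbf A$ is $\frac i{2n}I_{r_i+1}$, and its other blocks are zero. The $i$th block of $\mathbf H$ consists of the first $r_i+1$ columns of $I_m$. Finally, $\mathbf B=0$, $\mathbf x=0$, $\mathbf P=I$, $\mathbf Q=I-\mathbf A^2$ and $R=I$. Then $S_{M_0}(a)\in\mathcal H$ for all $a$.

Let $\Gamma=\mathrm{Cov}_S(X_{n+1},Z_0)$ under zero actions. On $\mathcal H$ we have $\Gamma=[A^nH^\top\cdots AH^\top]$, which has rank $n$. Choose a small closed Euclidean ball $\mathcal B$ about $M_0$ such that, for all $M\in\mathcal B$ and all $a$, the system $S_M(a)$ lies in the interior of the neighborhood in Definition 1, has $\|A\|\le3/4$, and has $\operatorname{rank}\Gamma=n$.

For fixed $a$, the map $M\mapsto S_M(a)$ is linear, and its adjoint is an isometry. It therefore sends the uniform distribution on $\mathcal B$ to a distribution with density at most $C$. By richness, that distribution is at most $C\pi$. Averaging over $a$ gives, for every measurable $\ell\ge0$,

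$$\int\ell\,d\pi\;\ge\;c\inf_{M\in\mathcal B}\int_{\mathcal P}\min_{a:[a]=\xi}\ell(S_M(a))\,d\xi . \tag{4}$$

We will also need the bound

$$\mathrm{KL}(\Pr\nolimits_\xi\,\|\,\Pr\nolimits_\zeta)\le CT\operatorname{dist}(\xi,\zeta)^2 . \tag{5}$$

To prove it, choose nearest representatives of $\xi$ and $\zeta$. Their system parameters differ by at most $C\operatorname{dist}(\xi,\zeta)$. Revealing the latent states can only increase the divergence. In the chain rule, the policy and any randomization contribute zero. Each initial state, transition, and observation contributes a divergence between two Gaussians whose variances lie in a fixed compact set of positive definite matrices. Each of these $O(T)$ terms is at most

$$C\operatorname{dist}(\xi,\zeta)^2\big(1+\mathrm E_\xi\|X_t\|^2+\mathrm E_\xi\|u_t\|^2\big).$$

The last factor is bounded because $\|A\|\le3/4$ and the actions have bounded second moments. This proves (5).

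### A.2 The Obstruction

**Lemma 1.** *There is no continuous $g:\mathcal A\times\mathbb S^{n-1}\to\mathbb R^d\setminus\{0\}$ such that $g(a,-v)=-g(a,v)$ and $g(sa,sv)=g(a,v)$ for all sign vectors $s$.*

*Proof.* Let $\widetilde{\mathcal M}$ be the quotient of $\mathcal A\times\mathbb S^{n-1}$ by $(a,v)\sim(sa,sv)$, and let $\mathcal M$ be its further quotient by $v\mapsto-v$. Both actions are free, so these are closed manifolds of dimension $r+n-1=d$. Let $\tau\in H^1(\mathcal M;\mathbb Z_2)$ be the class of the double cover $\widetilde{\mathcal M}\to\mathcal M$.

An odd map $\widetilde{\mathcal M}\to\mathbb S^j$ induces a map $\mathcal M\to\mathbb{RP}^j$ that pulls back the class of the standard double cover to $\tau$. Applying this to $g/\|g\|$, with $j=d-1$, gives $\tau^d=0$.

However, $(a,v)\mapsto U(a)v$ is an odd map $\widetilde{\mathcal M}\to\mathbb S^d$. A point whose $n$ blocks $z_i$ are all nonzero has exactly one preimage, given smoothly by $a_i=z_i/\|z_i\|$ and $v_i=\|z_i\|$. The induced map to $\mathbb{RP}^d$ thus has degree 1 modulo 2. So $\tau^d\ne0$, a contradiction. ∎

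For $M\in\mathcal B$, $\xi\in\mathcal P$ and $\vartheta\in\mathbb R^k$, define the *misfit*

$$b(\xi,\vartheta)=\min\{\operatorname{dist}(\xi,\zeta)+\|\vartheta-\vartheta'\|:\zeta\in\mathcal P,\ \vartheta'\text{ fits }\zeta\}.$$

It is 1-Lipschitz in each argument.

**Lemma 2.** *There is $\varepsilon_0\in(0,1]$ such that, for every $M\in\mathcal B$ and every continuous $f:\mathcal P\to\mathbb R^k$, some $\xi$ has $b(\xi,f(\xi))>\varepsilon_0$.*

*Proof.* For the system $S_M(a)$ with zero actions and a unit vector $v\in\mathbb R^n$, put $y=(\mathrm{Var}\,Z_0)\Gamma^\top v$. This vector is odd in $v$ and unchanged by $(a,v)\mapsto(sa,sv)$. The true forecasts given $Z_0=y$ and $Z_0=-y$ differ by $2O\Gamma\Gamma^\top v\neq0$.

Extend $\phi$ continuously to $\mathbb R^k\times\mathbb R^{mn}$ by Tietze's theorem, and set

$$g(M,a,v,\vartheta)=\phi(\vartheta,y)-\phi(\vartheta,-y).$$

By (1), $g\ne0$ whenever $\vartheta$ fits $S_M(a)$. The set of such quadruples is compact, so $g\neq0$ within some distance $\varepsilon_0$ of it. If $b(\xi,f(\xi))\le\varepsilon_0$ for all $\xi$, then $(a,v)\mapsto g(M,a,v,f([a]))$ would contradict Lemma 1. ∎

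From now on we fix $M\in\mathcal B$ and bound the integral on the right of (4).

### A.3 Probability of a Constant Error

Put $\varepsilon=\varepsilon_0/3$ and $\delta=\kappa T^{-1/2}$. By (5) and Pinsker's inequality, we can choose $0<\kappa\le\varepsilon$ so that points within distance $2\delta$ have data laws within $1/3$ in total variation. Call $\xi$ *good* if some $\vartheta$ fitting $\xi$ has $\Pr_\xi(\|\widehat\theta-\vartheta\|\le\varepsilon)>2/3$.

Suppose that the open $\delta$-balls about good points cover $\mathcal P$. Take a finite subcover, with centers $\xi_i$, corresponding parameters $\vartheta_i$, and a subordinate partition of unity $\chi_i$. If balls $i$ and $j$ meet, the events $\|\widehat\theta-\vartheta_i\|\le\varepsilon$ and $\|\widehat\theta-\vartheta_j\|\le\varepsilon$ have $\Pr_{\xi_i}$-probabilities above $2/3$ and $1/3$. The events therefore intersect, and $\|\vartheta_i-\vartheta_j\|\le2\varepsilon$. Hence $f=\sum_i\chi_i\vartheta_i$ has misfit at most $\delta+2\varepsilon\le\varepsilon_0$ everywhere, contradicting Lemma 2.

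Some ball of radius $\delta$ thus contains no good point. Its volume is at least $c\delta^r$. Applying (4) to $\ell(S)=\Pr_S(\|\widehat\theta-\theta(S)\|>\varepsilon)$ proves the first claim of the theorem. It also gives

$$\mathrm E\|\widehat\theta-\theta(S)\|^p\ge cT^{-r/2}. \tag{6}$$

This settles the case $p>r$.

### A.4 Moments of the Error

Projecting $\widehat\theta$ onto the convex hull of $\Theta$ does not increase its error, so we may assume it lies there. Define

$$f(\xi)=\mathrm E_\xi\widehat\theta,\qquad w(\xi)=\min_{a:[a]=\xi}\big(\mathrm E_\xi\|\widehat\theta-\theta(S_M(a))\|^p\big)^{1/p}.$$

By (4), it suffices to bound $\int w^p$ from below.

Let $q_\xi,q_\zeta$ be densities of $\Pr_\xi,\Pr_\zeta$ with respect to a common measure. Factor $q_\xi-q_\zeta=(\sqrt{q_\xi}-\sqrt{q_\zeta})(\sqrt{q_\xi}+\sqrt{q_\zeta})$, and recall that $\int(\sqrt{q_\xi}-\sqrt{q_\zeta})^2$ is at most the KL divergence. Cauchy–Schwarz and (5) give, for any $\vartheta\in\Theta$,

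$$\|f(\xi)-f(\zeta)\|\le C\sqrt T\operatorname{dist}(\xi,\zeta)\big(\mathrm E_\xi\|\widehat\theta-\vartheta\|^2+\mathrm E_\zeta\|\widehat\theta-\vartheta\|^2\big)^{1/2}.$$

Thus $f$ is $C\sqrt T$-Lipschitz, and so differentiable almost everywhere. Take for $\vartheta$ the minimizing target in $w(\xi)$ and let $\zeta\to\xi$. The second expectation tends to the first, since $\widehat\theta$ is bounded. As $p\ge2$, this gives the first inequality below. The second follows from Jensen's inequality.

$$\|\nabla f(\xi)\|\le C\sqrt T\,w(\xi)\ \text{ a.e.},\qquad b(\xi,f(\xi))\le w(\xi). \tag{7}$$

**The Case $p<r$** Let $\bar f$ be the average of $f$ over $\mathcal P$. By Lemma 2, the 1-Lipschitz function $b(\cdot,\bar f)$ exceeds $\varepsilon_0$ somewhere. The Poincaré inequality and (7) then give

$$c\le\int b(\xi,\bar f)\,d\xi\le\int w+\int\|f-\bar f\|\le C\sqrt T\int w .$$

Jensen's inequality yields $\int w^p\ge cT^{-p/2}$.

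**The Case $p=r$** Here $r\ge2$. Put $\mathcal E=T^{r/2}\int w^r$ and now let $\delta=T^{-1/2}$. We must show that $\mathcal E\ge c\log T$. By (6), we may assume that $T$ is large. From (7),

$$\int\|\nabla f\|^r\le C\mathcal E. \tag{8}$$

Call $\xi$ *bad* if $b(\xi,f(\xi))\ge\varepsilon_0/2$. Bad points exist by Lemma 2. Let $\mathcal D$ be a maximal set of bad points with pairwise distances at least $\delta$. The function $b(\xi,f(\xi))$ is $(C/\delta)$-Lipschitz, so $w\ge\varepsilon_0/4$ on disjoint balls of radius $c\delta$ about the points of $\mathcal D$. Therefore

$$|\mathcal D|\le C\mathcal E. \tag{9}$$

Fix $0<\rho_*\le\varepsilon_0/24$ so small that the exponential maps of $\mathcal P$ are 2-bi-Lipschitz on balls of radius $4\rho_*$. Consider the scales $\rho=100^j\delta$, $j\ge0$, that are at most $\rho_*$. Their number $j_*$ is at least $c\log T$. Call a scale *clean* if no two points of $\mathcal D$ have distance in $(\rho,10\rho]$.

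*At most $|\mathcal D|$ scales are not clean.* Let $h(s)$ be the largest size of a subset of $\mathcal D$ with pairwise distances at least $s$. Suppose $\zeta,\zeta'\in\mathcal D$ have distance in $(\rho,10\rho]$, and take a set attaining $h(50\rho)$. At most one of its points is closer than $\rho/2$ to $\{\zeta,\zeta'\}$, and that point cannot be so close to both. One of $\zeta,\zeta'$ can thus be added to the set, showing that $h(\rho/2)\ge h(50\rho)+1$. Since $h$ is nonincreasing and $50\rho$ is half the next scale, these increments sum to at most $|\mathcal D|$.

*Each clean scale contributes a constant to (8).* Define

$$\Omega_\rho=\{\xi:\rho\le\operatorname{dist}(\xi,\mathcal D)\le3\rho\}.$$

These sets are disjoint for different scales. Suppose that $\rho$ is clean and $\int_{\Omega_\rho}\|\nabla f\|^r\le\eta$. Choose a maximal set of *centers* in $\mathcal D$ with pairwise distances above $\rho$. By cleanness, these distances exceed $10\rho$. Every bad point lies within $\rho+\delta\le2\rho$ of a center. Each point of $\mathcal D$ is either within $\rho$ of a given center $\zeta$ or farther than $10\rho$ from it. Hence the shell $2\rho\le\operatorname{dist}(\cdot,\zeta)\le3\rho$ lies in $\Omega_\rho$.

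By integration in polar coordinates, each center $\zeta$ has a ball $B_\zeta$ of radius in $(2\rho,3\rho)$ such that $f$ is differentiable at almost every point of $\partial B_\zeta$ and

$$\int_{\partial B_\zeta}\|\nabla f\|^r\le C\eta/\rho.$$

This sphere is connected and has dimension $r-1<r$. Morrey's inequality, rescaled to the sphere, gives

$$\big(\operatorname{diam}f(\partial B_\zeta)\big)^r\le C\rho\int_{\partial B_\zeta}\|\nabla f\|^r\le C\eta .$$

Fix $\eta>0$ so small that this diameter is at most $\varepsilon_0/4$.

The balls $B_\zeta$ have disjoint closures and contain all the bad points in their interiors. Pick $\xi_\zeta\in\partial B_\zeta$. Inside $B_\zeta$, replace $f$ by the radial interpolation between its boundary values and the value $f(\xi_\zeta)$ at the center. The new map is continuous. Outside the balls, its misfit is below $\varepsilon_0/2$. Inside $B_\zeta$, its misfit is at most

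$$6\rho+\varepsilon_0/4+b(\xi_\zeta,f(\xi_\zeta))\le\varepsilon_0 .$$

This contradicts Lemma 2. Thus $\int_{\Omega_\rho}\|\nabla f\|^r>\eta$ at every clean scale.

Summing over clean scales and using (8) gives $\eta(j_*-|\mathcal D|)\le C\mathcal E$. With (9), this yields $\mathcal E\ge cj_*\ge c\log T$. ∎

## Appendix B: Proof of Theorem 2

### B.1 Equivalence

We have $Z_t=OX_{t+1}+E_t$, where $E_t$ is a fixed linear function of later noises and actions. It has mean zero and constant variance. It is independent of $X_{t+1}$ and, for $t\ge1$, of $(u_1,Y_1)$. This gives the stated formula for $D_t$, and also

$$\mathrm{Var}_SZ_1-\mathrm{Var}_SZ_0=O(AP_1A^\top+Q+BB^\top-P_1)O^\top .$$

Minimality gives $D=O\mathcal C$ and $D'=OA\mathcal C$ with $\mathcal C$ of full row rank. Hence $D'D^\dagger=OAO^\dagger$. Put $\widetilde O=VO$. Since $V^\top VO=O$, the parameters (3) satisfy

$$\begin{gathered}
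G\widetilde O=\widetilde OA,\qquad J\widetilde O=H,\qquad[\mu_0\;\,L\;\,F_0]=\widetilde O[x_1\;\,B\;\,AP_1H^\top],\\
\Psi_0=HP_1H^\top+R,\qquad\Delta=\widetilde O(AP_1A^\top+Q-P_1)\widetilde O^\top .
\end{gathered}$$

Let $x^-_{t+1}$ and $P^-_{t+1}$ be the Kalman filter's mean and variance of $X_{t+1}$ given the history through time $t$. We claim that

$$\mu_t=\widetilde Ox^-_{t+1},\qquad\Sigma_t=\widetilde O(P^-_{t+1}-P_1)\widetilde O^\top .$$

This holds at $t=0$. If it holds at $t$, then $\Psi_t=HP^-_{t+1}H^\top+R$ and $F_t=\widetilde OAP^-_{t+1}H^\top$. Substituting in (2) gives the Kalman update, which proves the claim at $t+1$. The two models therefore have the same predictive distributions.

Let $\Theta$ consist of the values of (3) over all $S\in\mathcal S$ and all $V$ with $V^\top V=\Pi$. This set is compact, and every $\Psi_t$ is invertible on it. With zero actions, the maps $\phi=\mu_n$ and $\psi(\vartheta,\mu)=(J\mu,JG\mu,\dots,JG^{n-1}\mu)$ satisfy Definition 2.

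### B.2 Choosing the Compression

Let $\sigma(W,\Pi)$ be the minimum of $\|Wv\|$ over unit vectors $v$ in the range of $\Pi$.

**Lemma 3.** *For almost every $W$ in the Frobenius unit ball, there is $C_W$ such that $\pi\{\sigma(W,\Pi)\le s\}\le C_Ws^r$ for all $s>0$.*

*Proof.* The space of matrices $W$ has dimension $\alpha=dmn$. Write $\mathbb B(W,s)$ for its closed Frobenius balls. We claim that, uniformly in $\Pi$,

$$\operatorname{vol}\{W\in\mathbb B(0,4):\sigma(W,\Pi)\le t\}\le Ct^r, \tag{10}$$

and that, if $\sigma(W_0,\Pi)\le s$ and $t\le s$,

$$\operatorname{vol}\{W\in\mathbb B(W_0,3s):\sigma(W,\Pi)\le t\}\ge cs^{\alpha-r}t^r. \tag{11}$$

By rotation, assume that $\Pi$ projects onto the first $n$ coordinates. If $\sigma\le t$, one of the first $n$ columns of $W$ is within $t\sqrt n$ of the span of the other $n-1$. That span has codimension at least $r$ in $\mathbb R^d$, so Fubini's theorem gives (10).

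For (11), rotate further so that the first column of $W_0$ has norm at most $s$. Let all the other columns vary jointly within distance $s$ of those of $W_0$. This has volume $cs^{\alpha-d}$, and columns $2,\dots,n$ are almost always independent. Let the first column have norm at most $s$ and lie within $t$ of their span. This has volume at least $cs^{n-1}t^r$. The resulting matrices belong to the set in (11), which proves it.

Now let $\lambda_t$ be the measure on $\mathbb B(0,4)$ with density $t^{-r}\pi\{\sigma(W,\Pi)\le t\}$. By (10), these measures have bounded mass. They thus converge weakly to a finite measure $\lambda$ along some sequence $t\to0$. Integrate (11) over $\pi$ and pass to the limit, using that the balls are closed. For $W_0\in\mathbb B(0,1)$ and $s\le1$, we obtain

$$\lambda(\mathbb B(W_0,3s))\ge cs^{\alpha-r}\,\pi\{\sigma(W_0,\Pi)\le s\}.$$

By the Hardy–Littlewood maximal inequality for finite measures, $\sup_ss^{-\alpha}\lambda(\mathbb B(W_0,3s))$ is finite for almost every $W_0$. This proves the lemma for $s\le1$, and the case $s>1$ is trivial. ∎

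### B.3 Error of the Estimate

Write $e=\|\widehat\gamma-\gamma\|$ and $\sigma=\sigma(W,\Pi)\le1$. We show that, uniformly over $S\in\mathcal S$ with $\sigma>0$,

$$\|\widehat\theta-\theta_W(S)\|\le C\min(1,e/\sigma). \tag{12}$$

The estimate and the target are bounded, so we may assume that $e/\sigma$, and hence $e$, is below a small constant.

By compactness, the $n$th singular value of $D$ is bounded away from zero on $\mathcal S$, and all later ones vanish. Thus $\widehat\Pi$ and $(\widehat\Pi\widehat D)^\dagger$ are smooth functions of $\widehat\gamma$ near the compact set of true moments. Each has error at most $Ce$. In particular, $W\Pi$ and $W\widehat\Pi$ both have rank $n$, with nonzero singular values at least $\sigma/2$.

To compare $V$ and $\widehat V$, let $\chi(x)$ be $2x/\sigma$ clipped to $[-1,1]$. For symmetric matrices $X,X'$,

$$\|\chi(X)-\chi(X')\|_F\le(2/\sigma)\|X-X'\|_F.$$

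Indeed, for unit eigenvectors $v,v'$ with eigenvalues $x,x'$, the corresponding entries of the two differences are $(\chi(x)-\chi(x'))v^\top v'$ and $(x-x')v^\top v'$. Apply the inequality to $\left(\begin{smallmatrix}0&W\Pi\\ \Pi W^\top&0\end{smallmatrix}\right)$ and its estimate. This gives $\|\widehat V-V\|_F\le Ce/\sigma$. The formulas (3) are polynomials in bounded quantities whose errors we have now controlled, so (12) follows.

The coordinates of $\widehat\gamma$ are averages of independent polynomials of degree at most two in Gaussian vectors with uniformly bounded means and variances. Bernstein's inequality gives

$$\Pr\nolimits_S(e>t)\le C\exp\big(-cK\min(t,t^2)\big).$$

Hence $\mathrm E_Se^p\le C\delta^p$, where $\delta=K^{-1/2}$. For $W$ as in Lemma 3, we have $\sigma>0$ almost surely, and (12) gives

$$\begin{aligned}
\mathrm E\|\widehat\theta-\theta_W(S)\|^p&\le C\,\mathrm E\min(1,\delta/\sigma)^p
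=C\int_0^1pt^{p-1}\,\pi\{\sigma<\delta/t\}\,dt\\
&\le C\delta^p+C\delta^r\int_\delta^1t^{p-r-1}\,dt\;\le\;C\varrho_{p,r}(K).
\end{aligned}$$

Markov's inequality, applied to the moment of order $r+1$, gives the probability bound.

Finally, if $W$ has orthonormal columns, then $\sigma=1$ for every system. The last two claims follow from (12) and the bounds on $e$. ∎
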